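# A Phase Transition in the Optimal $p$-Variation Partition of CUSUM Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $p$-variation test for an unknown number of change-points maximizes over all partitions of a sample. We show that, for $p>2$ and in the absence of changes, the maximizing partition has $n^{\delta(p)+o(1)}$ points. The exponent is universal and equals the Hausdorff dimension of the corresponding set for Brownian motion. There is a critical value $3<p_c\le 9$: the Brownian set has positive dimension for $p<p_c$ and is locally finite for $p>p_c$. Above $p_c$ we find the exact law of the $p$-variation of Brownian motion stopped when its range reaches a given length.

**Keywords:** $p$-variation; change-point detection; functional data; Brownian motion; phase transition

**MSC:** 60G17; 60J65; 62R10

## 1. Introduction

Let $X_k=\mu_{nk}+Y_k$, $k=1,\dots,n$, be a functional sample, with deterministic means $\mu_{nk}$ and i.i.d. centered errors in $L_2(0,1)$. To test for an unknown number of changes in the mean, Danielius and Račkauskas [1] project on an estimated principal component $\widehat\psi_j$ and compute

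$$\max_m\ \max_{0=k_0<\dots<k_m=n}\ \sum_{i=1}^m\Big|\sum_{k_{i-1}<k\le k_i}\langle X_k-\overline X_n,\widehat\psi_j\rangle\Big|^p,\qquad p>2.\tag{1}$$

This computation returns a value and a partition. They show that the normalized value converges under the null hypothesis to the $p$-variation of a Brownian bridge, whose quantiles are simulated. They also propose to estimate the number of changes and, with $m$ restricted, use the partition points to locate them. Their experiments take $p=3$, and they report that other values of $p$ performed alike.

Earlier probabilistic work concerns the value of the maximum. Taylor [2] found the exact variation function of Brownian motion. Norvaiša and Račkauskas [3] proved the invariance principle in $p$-variation norm. Qian [4] and Lewko and Lewko [5] determined the growth of the $2$-variation of partial sums. As for the maximizer, Butkus and Norvaiša [6] gave an algorithm that finds it, and Dunlap [7] characterized it for a penalized total variation. We know of no earlier result on its size or its law for $p>2$.

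We prove that the maximizer undergoes a phase transition which the invariance principle does not reveal. For $p<p_c$, noise alone produces polynomially many partition points, and the choice $p=3$ lies in this phase.

Our method factorizes a Brownian path into conditionally independent pieces that gain nothing from subdivision. It builds on several known ideas. A point that is useless in a subinterval is useless globally, which is the principle behind [6]. Decompositions of Brownian motion at its extrema go back to Williams (see [8]), Neveu and Pitman [9] and Imhof [10]. The cycles in Section 4.3 are those of rainflow counting [11]. Gaining independence by a small change of parameter is the sprinkling device of percolation theory.

Section 2 states the results, Section 3 applies them to (1), and Section 4 contains the main proofs.

## 2. The Optimal Partition and Its Asymptotics

Throughout, $p>2$. For a continuous real function $f$ and a set $I$, put

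$$v_p(f;I)=\sup\sum_i|f(t_i)-f(t_{i-1})|^p,\qquad \|f\|_{p,I}=v_p^{1/p}(f;I),$$

where the supremum is over finite increasing sequences in $I$. We omit $I$ when it is the whole domain. The *defect* of $u\in[a,b]$ is

$$v_p(f;[a,b])-v_p(f;[a,u])-v_p(f;[u,b])\ge0 .$$

Points of defect zero in the whole domain are *cut points*. When $v_p(f)<\infty$, the variation is continuous in the endpoints of the interval, so the cut points form a compact set $K_p(f)$. For a polygonal function the supremum is attained on vertices, and a vertex is a cut point exactly when it belongs to an optimal partition.

**Theorem 1.** *There are a number $p_c\in(3,9]$ and a continuous nonincreasing function $\delta:(2,\infty)\to[0,1]$, with $\delta(2+)=1$ and*

$$\delta(p)>0\iff p<p_c,$$

*such that the following hold for a Brownian motion or Brownian bridge $B$ on $[0,1]$:*

*(1a) For every $p>2$, almost surely $\dim_H K_p(B)=\delta(p)$.*

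*(1b) For every $p>p_c$, almost surely $K_p(B)$ has no accumulation point in $(0,1)$.*

The same exponent governs finite samples, even after a perturbation that may depend on the data.

**Assumption 1.** *The variables $\xi_1,\xi_2,\dots$ are i.i.d. and centered, with $0<E|\xi_1|^r<\infty$ for some $r>2$. The random variables $\zeta_{ni}$ satisfy*

$$\kappa_n:=\max_{0\le k<l\le n}\frac{\sum_{k<i\le l}|\zeta_{ni}|}{1+(l-k)/\sqrt n}=O_P(1).$$

Let $g_n$ be the polygonal function on $[0,n]$ with $g_n(k)=\sum_{i\le k}(\xi_i+\zeta_{ni})$. Let $N_n^-$ and $N_n^+$ be the least and greatest numbers of points in an integer partition attaining $v_p(g_n)$.

**Theorem 2.** *Under Assumption 1, for every $p>2$,*

$$\frac{\log N_n^\pm}{\log n}\xrightarrow[n\to\infty]{\mathrm P}\delta(p).$$

Above $p_c$ the partition has an explicit law. A *pattern* is an alternately rising and falling sequence $y=(y_0,\dots,y_m)$, with $m$ odd, $y_0=0$, $y_m=1$ and all other terms in $(0,1)$. Put

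$$x_i=|y_i-y_{i-1}|,\qquad \Lambda(dy)=\frac{dy_1\cdots dy_{m-1}}{x_1\cdots x_m},$$

with unit mass for $m=1$. Let $\mathcal I_m$ be the set of patterns with $m$ steps that are *$p$-irreducible*, meaning that

$$|y_j-y_i|^p<x_{i+1}^p+\dots+x_j^p\qquad\text{whenever } j\ge i+2.\tag{2}$$

**Theorem 3.** *Let $p>p_c$. The equation $\sum_m\Lambda(\mathcal I_m)\theta^m=1$ has a unique positive root $\theta_p$, and the following hold:*

*(3a) The $p$-variation of a three-dimensional Bessel process, run from $0$ until it hits $1$, is attained by a finite partition whose levels have law $\theta_p^m\Lambda(dy)$ on $\mathcal I_m$, $m=1,3,\dots$. The Laplace transform of this variation is therefore*

$$\phi(z)=\sum_m\theta_p^m\int_{\mathcal I_m}e^{-z(x_1^p+\dots+x_m^p)}\Lambda(dy).$$

*(3b) If $\tau$ is the first time the range of a Brownian motion $B$ has length $1$, then*

$$Ee^{-zv_p(B;[0,\tau])}=\phi(z)\exp\Big\{-\frac1p\int_0^z\frac{1-\phi(u)}u\,du\Big\},\qquad z\ge0 .$$

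We do not determine the value of $p_c$, whether (1b) holds at $p_c$, or the law of the variation of the bridge itself.

## 3. Test Statistics

The following result covers both the null hypothesis and the local alternatives $H_A$ of [1].

**Theorem 4.** *Suppose that $E\|Y_1\|^4<\infty$, that $\max_k\|\mu_{nk}\|=O(n^{-1/2})$, and that the $j$-th eigenvalue of the covariance operator of $Y_1$ is simple and positive. Then every partition attaining (1) has $n^{\delta(p)+o_P(1)}$ points.*

**Proof.** The sample covariance operator has error $O_P(n^{-1/2})$. Hence, up to sign, $\|\widehat\psi_j-\psi_j\|=O_P(n^{-1/2})$, where $\psi_j$ is the true eigenfunction [12, Chapter 2]. Put $\xi_i=\langle Y_i,\psi_j\rangle$ and

$$\zeta_{ni}=\langle Y_i,\widehat\psi_j-\psi_j\rangle+\langle\mu_{ni}-\overline X_n,\widehat\psi_j\rangle .$$

Uniformly in $i$, we have $|\zeta_{ni}|\le O_P(n^{-1/2})(1+\|Y_i\|)$. Kolmogorov's inequality gives $\sum_{k<i\le l}\|Y_i\|\le(l-k)E\|Y_1\|+O_P(\sqrt n)$ uniformly in $k,l$. Thus Theorem 2 applies. □

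Since $\delta(3)>0$, the unrestricted partition with $p=3$ contains polynomially many spurious change-points. For $p\ge p_c$ it contains only $n^{o_P(1)}$. The validity of the tests in [1] is unaffected.

## 4. Proof of Theorems 1, 2 and 3

We use the following standard results.

* **Lépingle's inequality** [13]: $E\|M\|_p^r\le C_{p,r}E\sup|M|^r$ for real martingales and $r\ge2$. Thus, for the polygonal walk $S$ with steps $\xi_i$, the variables $n^{-1/2}\|S\|_{p,[0,n]}$ are bounded in $L^r$. Since $v_p(f)\le(2\|f\|_\infty)^{p-q}v_q(f)$ for $2<q<p$, Donsker's theorem holds in $p$-variation norm (see also [3]).
* **Excursion theory** [8, Chapters VII and XII]. The excursions of Brownian motion below its running maximum, indexed by level, form a Poisson process with intensity $dy\,\mathbf n(de)$, where $\mathbf n(\sup e>x)=1/x$. An excursion conditioned to reach $x$ is a three-dimensional Bessel process until it does so, and a Brownian motion afterwards until it returns to $0$. Given its maximum, it consists of two such Bessel pieces back to back.
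* **Mecke's formula** [14]: a Poisson process $\Pi$ with intensity $\nu$ satisfies $E\sum_{d\in\Pi}H(d,\Pi\setminus d)=\int EH(d,\Pi)\,\nu(\mathrm dd)$ for $H\ge0$.
* **Branching processes** [15]. Consider a Galton–Watson tree with bounded offspring of mean $\mu>1$. Almost surely on survival, its generation sizes divided by $\mu^k$ have a positive limit. Its boundary has dimension $\log\mu/\log(1/\lambda)$ when rays splitting at generation $k$ are at distance $\lambda^k$.

### 4.1. Deterministic Structure

**Lemma 1.** *The defect of a point does not increase when the interval containing it is shrunk.*

**Proof.** Write $v(I)=v_p(f;I)$. It suffices to show, for $a\le b\le c\le d$, that

$$v([a,c])+v([b,d])\le v([a,d])+v([b,c]).$$

By approximation we may work on a finite time set. Take optimal partitions $\pi$ of $[a,c]$ and $\pi'$ of $[b,d]$. If they share a point, exchange their parts after that point.

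Otherwise, let $[t,u]$ be the interval of $\pi$ containing $b$, and let $[t',u']$ be the interval of $\pi'$ containing $u$. Then $t<t'<u<u'$. By optimality, $f(t')$ lies between $f(t)$ and $f(u)$, and $f(u)$ lies between $f(t')$ and $f(u')$. If $f(t')=f(u)$, we can add $u$ to $\pi'$ and use the first case. If not, the four values are monotone, and convexity gives

$$|f(u)-f(t)|^p+|f(u')-f(t')|^p\le|f(u')-f(t)|^p+|f(u)-f(t')|^p.$$

Exchange the parts of the partitions after $t$ and $t'$. □

We shall repeatedly use another consequence of convexity.

**(S)** If $z_1,\dots,z_{k-1}\in[z_0,z_k]$, then $(z_k-z_0)^p-\sum_i|z_i-z_{i-1}|^p$ does not decrease when $z_0$ is lowered or $z_k$ is raised.

An interval $[t,t']$ is *solid* if $v_p(f;[t,t'])=|f(t')-f(t)|^p$. A path is a *slope* if all its interior values lie strictly between its endpoint values. Its *height* is the distance between those values. We *normalize* a slope to ascend from $0$ to $1$ by translation, reflection and Brownian scaling.

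A *skeleton* of a slope is a finite partition into alternately ascending and descending slopes, called its *pieces*. It is *irreducible* if its normalized levels satisfy (2), and it is an *$h$-skeleton* if all its pieces have height greater than $h$. A slope is *$h$-prime* if it has no irreducible $h$-skeleton with more than one piece. For $q<p$, $q$-solid implies $p$-solid, and $p$-irreducible implies $q$-irreducible.

A path is *generic* if its values at local extrema are distinct. Brownian and Bessel paths are almost surely generic.

**Lemma 2.** *Let $f$ be a slope of height $x$.*

*(a) No solid interval contains a point of an irreducible skeleton in its interior. Moreover, $v_p(f)$ is the sum of the $p$-variations of the pieces of such a skeleton.*

*(b) The union of two irreducible skeletons is an irreducible skeleton. So is the result of refining a piece of one by an irreducible skeleton of that piece.*

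*(c) For $0<h<x$ there is a largest irreducible $h$-skeleton $\sigma_h$. It is the only irreducible $h$-skeleton whose pieces are all $h$-prime.*

*(d) If $f$ is generic and $x^p\le c<v_p(f)$, then some irreducible skeleton has $\sum x_i^p>c$.*

**Proof.** (a) Let $t_{i+1},\dots,t_{j-1}$ be the points of an irreducible skeleton $\sigma$ in $(t,t')$, with $j\ge i+2$ and, say, $f(t)\le f(t')$. Suppose that no subdivision by some of these points beats $|f(t')-f(t)|^p$. Then their values lie in $[f(t),f(t')]$, so the pieces $[t_i,t_{i+1}]$ and $[t_{j-1},t_j]$ ascend. Hence $f(t_i)\le f(t)$ and $f(t_j)\ge f(t')$, and (S) contradicts (2).

This proves the first claim. It also shows that, on a finite time set containing $\sigma$, every optimal partition contains $\sigma$, which proves the second.

(b) By the last remark, the resulting finite set is its own unique optimal partition. This is (2), which also forces alternation. In the case of a union, each new interval starts a piece of one skeleton and ends a piece of one skeleton, so it is a slope.

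(c) We check that unions preserve the bound on heights. Let $u\in\sigma\setminus\sigma'$ be followed in the union by $u'\in\sigma'\setminus\sigma$, with $f(u)>f(u')$, say. Then $u$ is interior to a descending piece $[w,u']$ of $\sigma'$. The ascending piece of $\sigma$ ending at $u$ cannot contain $w$, so it starts above $f(u')$. Thus $f(u)-f(u')>h$.

Uniform continuity bounds the size of an $h$-skeleton, so $\sigma_h$ exists. Its characterization follows from (b).

(d) Take the least $m$ for which some partition into $m$ intervals has sum greater than $c$, and maximize over such partitions. Deleting points strictly lowers the sum, so (2) holds and the increments alternate. Each interior point is an extremum of $f$ between its neighbours. By genericity, the intervals are slopes. □

For $0\le s\le p$, define

$$Z_p(f;s)=\sup\Big\{\sum_i x_i^s:\ \text{irreducible skeletons of }f\Big\}.$$

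By (2), these sums do not decrease under refinement. The supremum is therefore the increasing limit along $\sigma_h$ as $h\downarrow0$.

### 4.2. Brownian Slopes

Let $Q$ be the law of the Bessel process in (3a), and also the corresponding expectation. By Lépingle's inequality, $v_p$ has all moments under $Q$. The law $Q$ is invariant under time reversal followed by $f\mapsto1-f$ [8, Chapter VII]. Under $Q$, the excursions below the running maximum form a Poisson process, and their levels $a$ and depths $b$ have intensity

$$b^{-2}\,da\,db,\qquad 0<b<a<1.\tag{3}$$

**Lemma 3.** *(a) For $H\ge0$, summing over skeletons with $m$ pieces, pattern $y$ and normalized pieces $f_1,\dots,f_m$,*

$$Q\sum H(y,f_1,\dots,f_m)=\int\Lambda(dy)\,Q^{\otimes m}H(y,\cdot).\tag{4}$$

*(b) Brownian motion stopped when its range has length $\varrho$ is a concatenation of alternating slopes of increasing heights, accumulating at time $0$. The last height is $\varrho$, and the others form a Poisson process of intensity $dx/x$ on $(0,\varrho)$. Given the heights, the normalized slopes are independent with law $Q$.*

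We call the slopes in (b) *record slopes*; compare [10].

**Proof.** Let $\mathbf N$ describe an excursion under $\mathbf n$ followed by an independent Brownian motion. The event that the initial excursion reaches $x$ has mass $1/x$, and the normalized path up to that time has law $Q$.

Apply the compensation formula to the excursions below the running maximum, after the hitting time of a small level, and let that level tend to zero. We obtain the following rule:

> Summing over local maxima that end an initial slope gives intensity $dx/x$ for the height, law $Q$ for the normalized slope, and, independently, the reflected measure $\mathbf N$ for the remaining path.

Use the rule $m-1$ times, and then require the last piece to reach level $1$, which has mass $1/x_m$. This proves (4).

For (b), start when the range has length $\varepsilon$. The current record slope reaches height $x_1$ with probability $\varepsilon/x_1$. By the rule, the successive heights $\varepsilon<x_1<\dots<x_k<\varrho$ have density $(\varepsilon/\varrho)\prod dx_i/x_i$, and the slopes after the first have independent shapes with law $Q$. This is the Poisson density. Let $\varepsilon\downarrow0$. □

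We record two consequences. First, by Lemma 2(c), given the pattern of $\sigma_h$, its normalized pieces are independent with laws

$$Q(\,\cdot\mid h/x_i\text{-prime}).\tag{5}$$

Second, let $J$ range over the distinct intervals that are pieces of some skeleton, and let $f_J$ be the normalized path on $J$. If $H(J)\ge0$ depends only on the two parts of the path outside the interior of $J$, then, for $G\ge0$,

$$Q\sum_JH(J)G(f_J)=QG\cdot Q\sum_JH(J).\tag{6}$$

Indeed, consider the $2^{-k}$-skeletons having $J$ as a piece, with $k$ as small as possible. Their number is finite and is determined outside $J$. Divide by this number and apply (4).

**Lemma 4.** *For every $p>2$, $\theta_p:=Q(f\text{ is }p\text{-solid})>0$.*

**Proof.** Let $I_u$ be the initial time interval ending at the last visit to $u$. Let $I'_u$ be the final interval starting at the first visit to $1-u$. For the unstopped Bessel process, $v_p(f;I_u)$ has the law of $u^pv_p(f;I_1)$, and $v_p(f;I_1)$ has a finite moment of some positive order. The Borel–Cantelli lemma and time reversal therefore give $u_0\in(0,1/2)$ such that, with $Q$-probability greater than $1/2$,

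$$v_p(f;I_u)+v_p(f;I_u')\le u\qquad(0<u\le u_0).\tag{7}$$

Fix $q\in(2,p)$ and delete all excursions in (3) deeper than $\varepsilon$. This preserves (7). The remaining path has $q$-variation norm at most $1+(\sum_ev_q(e))^{1/q}$, and the sum over the remaining excursions has mean $O(\varepsilon^{q-1})$. Its law is $Q$ conditioned on an event of positive probability. Taking $\varepsilon$ small, we see that (7) and $v_q(f)\le(1-u_0)^{q-p}$ hold together with positive $Q$-probability.

Such a path is solid. Indeed, let the largest absolute increment of a partition be $1-u$. If $u>u_0$, its sum of $p$-th powers is at most $(1-u_0)^{p-q}v_q(f)\le1$. Otherwise each of its other intervals lies in $I_u$ or $I'_u$, and the sum is at most $(1-u)^p+u\le1$. □

### 4.3. The Exponent and the Critical Point

Put $\chi_p(s)=QZ_p(f;s)$ and define

$$2\delta(p)=\inf\{s\in[0,p]:\chi_p(s)<\infty\},\qquad p_c=\inf\{p>2:\chi_p(0)<\infty\}.$$

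The function $\chi_p(s)$ is nonincreasing in both variables, and $\chi_p(p)<\infty$. Hence $\delta$ is nonincreasing and vanishes for $p>p_c$.

A descending slope $[u,u']$ within a generic path is a *cycle* if both of the following hold:

* after $u'$, the path rises above $f(u)$ before it falls below $f(u')$;
* going backwards from $u$, the path falls below $f(u')$ before it rises above $f(u)$.

Ascending cycles are defined by reflection.

Either endpoint determines a cycle. For the upper endpoint $u$, take the lowest point on each side before the path exceeds $f(u)$; the other endpoint is the higher of these two points. Also, a slope that contains an endpoint of a cycle, and has no greater height, must have that point as an endpoint. Consequently, two distinct cycles are disjoint, or one lies in the interior of the other.

Call a cycle *free* if it is a piece of an irreducible skeleton. Writing $x_J$ for the height of $J$, put

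$$U_p(s)=Q\sum_{J\text{ free}}x_J^s,\qquad M_p(s)=Q\sum_{J\text{ maximal free}}x_J^s,$$

where maximality refers to inclusion.

For a three-step pattern with heights $a,b,c$, so that $a-b+c=1$, put $u=a/b-1$ and $w=c/b-1$. Then

$$\frac{da\,db}{abc}=\frac{du\,dw}{(1+u)(1+w)},\qquad\frac{da\,db}{b^2}=\frac{du\,dw}{1+u+w}.\tag{8}$$

An excursion in (3) is *active* if $a^p+b^p+c^p>1$. By (S), this property persists when $u$ or $w$ decreases. Set $\alpha_p(s)=\iint_{\rm active}b^{s-2}\,da\,db>0$.

**Lemma 5.** *For $0\le s\le p$ and $k\ge1$,*

$$U_p(s)=\sum_{j\ge1}M_p(s)^j,\qquad M_p(s)^k\le\chi_p(s),\qquad\alpha_p(s)\chi_p(s)\le U_p(s).$$

**Proof.** Whether $J$ is a maximal free cycle does not depend on the shape of the slope inside $J$. By Lemma 2(b), the free cycles strictly inside a free cycle are exactly the free cycles of that slope. Each cycle is contained in only finitely many others. Thus (6) shows that the $k$-th generation of free cycles contributes $M_p(s)^k$. Cycles of one generation are disjoint, so taking unions of skeletons gives the first inequality.

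For the second inequality, consider triples $(\sigma,i,d)$ with the following properties:

* $\sigma$ is an irreducible $h$-skeleton;
* $d$ is an active excursion of its normalized $i$-th piece;
* all pieces of $\sigma$ are $h$-prime once $d$ is deleted.

Let $J$ be the part of $d$ from its start to its deepest point. By (4) and Mecke's formula,

$$Q\sum_{(\sigma,i,d)}x_J^s=\alpha_p(s)\,Q\sum_{\sigma_h}x_i^s.$$

The interval $J$ is a cycle. It determines $d$, and then $\sigma$ and $i$ by Lemma 2(c) applied to the path without $d$. It remains to show that $J$ is free.

Work in the normalized $i$-th piece. If no later excursion goes below the bottom of $d$, then $J$ is the middle of an irreducible three-piece skeleton. Otherwise the later excursion with the lowest bottom is active and gives such a skeleton. In its first piece, $d$ is still active, and fewer excursions go below it. Their number is finite, so induction and Lemma 2(b) show that $J$ is free. Now let $h\downarrow0$. □

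**Lemma 6.** *The function $\delta$ is right-continuous, and $\delta(2+)\ge1$.*

**Proof.** By Lemma 5, $\chi_p(s)$ is finite if $M_p(s)<1$ and infinite if $M_p(s)>1$. Let $0\le s<s'<2\delta(p)$. Then $M_p(s')\ge1$, and hence $M_p(s)>1$. Every maximal free cycle remains one when $p$ is increased slightly, because the inequalities (2) are strict. Fatou's lemma gives $M_{p'}(s)>1$ for $p'>p$ close to $p$. This proves right-continuity.

Brownian paths have infinite $2$-variation [2], so $\chi_p(2)\ge Qv_p^{2/p}\to\infty$ as $p\downarrow2$. Since $\alpha_p(2)\ge\alpha_3(2)$ for $p\le3$, Lemma 5 gives $\liminf_{p\downarrow2}M_p(2)\ge1$.

For $\varepsilon\le1/2$, there are at most $8v_3(f)$ disjoint cycles higher than $1-\varepsilon$, and none unless $f$ has a drop exceeding $1-\varepsilon$. For small $\varepsilon$, the mean number of maximal free cycles this high is thus at most $1/2$, uniformly in $p$. For fixed $s<2$ and $p$ close to $2$, we obtain

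$$M_p(s)\ge M_p(2)+\big((1-\varepsilon)^{s-2}-1\big)\big(M_p(2)-\tfrac12\big)>1 .$$

Hence $2\delta(p)\ge s$. □

**Lemma 7.** *We have $3<p_c\le9$.*

**Proof.** *Lower bound.* Distinct cycles have distinct endpoints, so $U_p(0)\le\chi_p(0)/2$. By Lemma 5, $\chi_p(0)<\infty$ therefore forces $\alpha_p(0)\le1/2$.

For $p=3$, activity means $3uw(2+u+w)<2$. By (8),

$$\alpha_3(0)=\int_0^\infty F(t)\,dt,\qquad F(t)=\frac{t-\sqrt{\big(t^2-8/(6+3t)\big)_+}}{1+t}.$$

On $[0,0.95]$ we have $F(t)=t/(1+t)$, and on $[0.95,1]$ we have $F\ge1/3$. On $[1,\infty)$, expanding the square root expresses $F$ as a positive combination of products of negative powers of $t$, $1+t$ and $2+t$. There $F$ is convex and at least $4/(3t(1+t)(2+t))$.

The values of $F$ at $1.1,1.3,1.5,1.7,1.9$ exceed $0.242,\ 0.156,\ 0.112,\ 0.084,\ 0.065$, respectively. Using the midpoint rule on $[1,2]$, we get

$$\alpha_3(0)>(0.95-\log1.95)+0.016+0.131+\tfrac23\log\tfrac98>0.507 .$$

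By monotone convergence, $\alpha_p(0)>1/2$ also for $p$ slightly larger than $3$. Thus $p_c>3$.

*Upper bound.* For a nontrivial irreducible pattern $y$, let $b$ be its largest drop $\max_{i<j}(y_i-y_j)$, and put $R(y)=(\sum x_i^p-1)/(2b^p)\ge0$. Put $R=0$ for the trivial pattern.

The largest drop splits almost every $y$ into three irreducible patterns $y^1,y^2,y^3$, of heights $a,b,c$ before normalization. The measure $\Lambda$ factorizes as $(abc)^{-1}da\,db\prod_i\Lambda(dy^i)$. None of the three parts moves against its own direction by more than $b$. Hence

$$R(y)\le1-\frac G2+\sum_{i=1}^3R(y^i),$$

where

$$G=\frac{1+b^p-a^p-c^p}{b^p}=\int_0^u\!\!\int_0^wp(p-1)(1+t+t')^{p-2}dt'\,dt\ \ge\ pw\big((1+u)^{p-1}-1\big).$$

Substitute $x=(p-1)\log(1+u)$ and $z=(p-1)\log(1+w)$ in (8). By symmetry,

$$\iint e^{-G/2}\frac{da\,db}{abc}\le\frac2{(p-1)^2}\int_0^\infty\!\!\int_0^xe^{-z(e^x-1)/2}dz\,dx\le\frac{2}{(p-1)^2}\Big(\frac12+\int_1^\infty\frac{2\,dx}{e^x-1}\Big)<\frac{2.84}{(p-1)^2}.$$

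Take $p=9$ and $\Psi_k=\sum_{j\le k}1.2^{\,j}\int_{\mathcal I_{2j+1}}e^R\,d\Lambda$. Then $\Psi_0=1$ and

$$\Psi_{k+1}\le1+\frac{1.2\cdot2.84\,e}{64}\Psi_k^3\le1+\frac4{27}\Psi_k^3.$$

By induction, $\Psi_k\le3/2$. Formula (4) now gives $\chi_9(0)\le\sum_mm\Lambda(\mathcal I_m)<\infty$. □

### 4.4. Upper Bounds

**Lemma 8.** *Let $0<\beta<1-\delta(p)$. Extend a fixed continuous path $\gamma$, defined on an interval $H$, by independent Brownian paths of duration $T$ on both sides. The probability that some point of $H$ has defect at most $1$ in the extended path is at most*

$$C\big((1+\|\gamma\|_p^2)/T\big)^\beta,$$

*where $C$ depends only on $p$ and $\beta$.*

**Proof.** By scaling, assume that $\|\gamma\|_p\le1$ and that $T$ is large. Fix $s\in(2\delta(p),2)$ and a small $\varepsilon>0$, and put $\ell=T^\varepsilon$. A path segment is *wild* if, relative to its initial value, it visits $\ell,-\ell,\ell,-\ell$ in this order. An interval $J$ of length $\ell^2$ is *essential* for a two-sided Brownian motion $B$ if $B$ is wild on $J$ and

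$$v_p(B;I)>v_p(B;I\setminus\operatorname{int}J)\tag{9}$$

for all intervals $I\supset J$ extending at most $T-1$ beyond $J$ on each side. Let $\pi_T$ be the probability of this event.

*Step 1: comparison.* Let $f$ be the extended path, and enlarge $H$ by one unit on each side to $H'$. Outside an event of probability $O(1/T)$, we have $\|f\|_{p,H'}\le\ell$. Suppose that this holds and that a point of $H$ has defect at most $1$. By Lemma 1, every interval $I\supset H'$ has a partition that meets $H'$ and has sum at least $v_p(f;I)-2$.

Replace $f$ on $H'$ by any wild segment with the same total increment. The values at the first and last partition points in $H'$ can be reproduced during its first and third crossings. Between them we gain at least $(2\ell)^p$ and lose at most $\ell^p$. Thus (9) holds for the new path.

The increment of $f$ over $H'$ has density at most $1$ and is independent of the outer increments. A Brownian increment over time $\ell^2$ has density at least $c/\ell$ on $[-\ell,\ell]$. Given such an increment, the segment is wild with probability at least $c$. The probability in the lemma is therefore at most $C\ell\pi_T+O(1/T)$.

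*Step 2: counting.* Stop $B$ when its range from time $0$ has length $T^{1/2-\varepsilon}$. Outside an event of probability $O(T^{-2})$, the stopping time lies in $[T^{1-3\varepsilon},T-1]$. Consider the $\lfloor T^{1-5\varepsilon}\rfloor$ consecutive cells of length $\ell^2$ starting at $0$.

Suppose that a record slope $R$ contains $k\ge1$ essential cells. By (9) and Lemma 2(b,d), one irreducible skeleton of $R$ meets them all. Between its points in the $j$-th and $(j+2)$-th such cells, the path oscillates by at least $\ell$. By (2), the pieces there contribute at least $\ell^s$ to $\sum x_i^s$. The height of $R$ is also at least $\ell$, so $k\le4\ell^{-s}Z_p(R;s)$.

Charge each remaining essential cell to the record slope in which it ends. That slope has height at least $\ell$ and is charged at most once. By Lemma 3(b), the mean number of essential cells is at most

$$5\ell^{-s}E\sum_RZ_p(R;s)+o(1)\le CT^{s/2}\chi_p(s).$$

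Thus $\ell\pi_T\le CT^{s/2-1+6\varepsilon}$. Take $s$ close to $2\delta(p)$ and $\varepsilon$ small. □

By Lemmas 1 and 8, an interval of length $1/T$ in a fixed compact subset of $(0,1)$ contains a cut point of Brownian motion with probability $O(T^{-\beta})$. The first-moment covering bound yields

$$\dim_HK_p(B)\le\delta(p)\quad\text{a.s.}\tag{10}$$

The same holds for the bridge, by Lemma 1 and absolute continuity on $[0,1-\varepsilon]$.

**Lemma 9.** *Let $0<\beta<1-\delta(p)$. Under Assumption 1, for all $q\le p$ sufficiently close to $p$, the function $g_n$ has at most $n^{1-\beta+o_P(1)}$ integer $q$-cut points.*

**Proof.** Assume $E\xi_1^2=1$ and extend the walk $S$ to negative times. Fix $q_0\in(2,p)$ and put

$$S^k(t)=S(kt)/\sqrt k,\qquad A_k=1+\|S^k\|_{q_0,[-1,1]}^2,\qquad\mathcal F_k=\sigma(\xi_i:-k<i\le k).$$

Let $E_k$ be the event that either $\|S^k\|_{q_0,[-T,T]}>D$, or some point of $[-1,1]$ has $p$-defect at most $1/2$ for $S^k$ on $[-T,T]$. We claim that the integer $T$ and the constant $D$ can be chosen so that, for all large $k$,

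$$E[A_{Tk}\mathbf 1_{E_k}\mid\mathcal F_k]\le T^{-\beta}A_k.\tag{11}$$

Choose $\varepsilon>0$ with $\beta+2\varepsilon<1-\delta(p)$. We have $A_{Tk}\le3A_k/T+V_k$, where

$$V_k=1+\frac3T\big(\|S^k\|_{q_0,[-T,-1]}^2+\|S^k\|_{q_0,[1,T]}^2\big).$$

The variable $V_k$ is independent of $\mathcal F_k$ and is bounded in $L^{r/2}$, uniformly in $k$ and $T$. This proves (11) on $\{A_k>T\}$ when $T$ is large. The weak limit of $V_k$ has all moments bounded uniformly in $T$, so $E[V_k;V_k>T^\varepsilon]\le C/T$ for large $k$.

Defects are uniformly continuous on balls of the $p$-variation seminorm. Apply the invariance principle to the two outer parts of $S^k$, and then Lemma 8. Uniformly on $\{A_k\le T\}$, for large $D$ and $k$,

$$P(E_k\mid\mathcal F_k)\le C(A_k/T)^{\beta+2\varepsilon}+1/T.$$

The left side of (11) is then at most $CT^{-\beta-\varepsilon}A_k$, with $C$ independent of $T$. This proves the claim.

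Now work on $\{\kappa_n\le\kappa\}$ for fixed $\kappa$, and put $d_i=\min(i,n-i,n^{1-\varepsilon})$. For $n^\varepsilon\le k\le d_i/T$, the perturbation on $[i-Tk,i+Tk]$ has total variation $o(\sqrt k)$, uniformly. Also, $v_q\to v_p$ uniformly on balls of the $q_0$-variation seminorm as $q\uparrow p$. By Lemma 1, for $q$ close to $p$ and $n$ large, a $q$-cut point at $i$ forces all these events $E_k$, centered at $i$.

Since $E_k\in\mathcal F_{Tk}$ and $\sup_kEA_k<\infty$, iteration of (11) along $k=\lceil n^\varepsilon\rceil T^j$ bounds their joint probability by $C(n^\varepsilon/d_i)^\beta$. The sum over $0<i<n$ is $O(n^{1-\beta+2\varepsilon})$. In this last argument $\varepsilon$ can be arbitrarily small, with $T$ and $D$ fixed. □

### 4.5. Lower Bounds

A pattern is *$\eta$-regular* if its levels differ pairwise by at least $\eta$ and the inequalities (2) hold with margin $\eta$.

Call $s>0$ *admissible* for $q$ if there are $\lambda,\eta\in(0,1)$ such that, with positive probability and using auxiliary randomness, a slope of law $Q$ is the root of a Galton–Watson tree with the following properties:

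* each node is a slope with an $\eta$-regular $q$-irreducible skeleton of at least three pieces;
* its children are some of these pieces, other than the first and last, and their heights are at least $\lambda$ times its own;
* the offspring mean $\mu$ exceeds $\lambda^{-s}$.

**Lemma 10.** *Every $s\in(0,2\delta(q))$ is admissible for $q$. If $q<p_c$, then some $s>0$ is admissible.*

**Proof.** Fix $p>q$. Primeness and $\sigma_h$ refer to the exponent $p$. We shall place an unconditioned Brownian slope inside a prime one, at a cost independent of $h$.

*Step 1.* For each $V\ge1$ there is a set $\mathcal R_V$ of three-step patterns such that

$$a^p+Vb^p+c^p<1<a^q+Vb^q+c^q,\qquad b\ge c_0V^{-1/p},\qquad c_0\le\Lambda(\mathcal R_V)<\infty,\tag{12}$$

where $c_0>0$ does not depend on $V$.

To construct it, write $a=b+z(1-b)$ and $c=b+(1-z)(1-b)$, with $z\in[1/3,2/3]$. The increasing function $b\mapsto a^p+Vb^p+c^p$ equals $1$ at some $b_0\in[V^{-1/p}/10,\,3^{-1/p}]$. For $b\le b_0$, all three heights are at most $\rho=1-(1-3^{-1/p})/3$.

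Let $\mathcal R_V$ be given by $\rho^{1-q/p}b_0<b<b_0$. There $a^p+Vb^p+c^p\in(\rho^{p-q},1)$, which gives the first two inequalities in (12). The remaining ones follow from the bounds on $b_0$ and from $d\Lambda=(1-b)\,dz\,db/(abc)$.

*Step 2.* Define a law $\nu_h$ as follows. Sample $F$ from $Q$, and let $V=\sum x_i^p$ over $\sigma_h(F)$. Sample $(a,b,c)$ from $\Lambda$ normalized on $\mathcal R_V$. Concatenate three slopes of these heights. The middle one has shape $F$, and the outer ones have independent shapes with law $Q(\,\cdot\mid q\text{-solid})$.

Give the resulting path the skeleton consisting of its two outer pieces and the copy of $\sigma_h(F)$. This skeleton is $q$-irreducible. For the whole sequence, (2) follows from (12), and for blocks within the middle it is inherited. In any other block, the outer piece alone exceeds the total increment.

The path is also $h$-prime. Indeed, by Lemma 2(a), a nontrivial $p$-irreducible $h$-skeleton has all its interior points in the middle slope. Its first and last interior points must be the endpoints of that slope, and its restriction there is contained in the copy of $\sigma_h(F)$. Its sum is thus at most $a^p+Vb^p+c^p<1$, contradicting (2).

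Finally, the path determines its three-part representation. By Lemma 2(a), the two junctions are the earliest and latest interior points of all its $q$-irreducible skeletons. Formula (4) and Lemma 4 therefore give the inequality of measures

$$Q(\,\cdot\,;\ h\text{-prime})\ge\varepsilon_0\nu_h,\qquad\varepsilon_0=c_0\theta_q^2>0.\tag{13}$$

*Step 3.* Under $\nu_h$, given the pattern, the inner pieces are independent with the laws (5). Each of these laws dominates $\varepsilon_0\nu_h$, by (13). We can thus mark the inner pieces independently with probability $\varepsilon_0$, in such a way that the marked pieces are conditionally independent with law $\nu_h$. Iteration gives a Galton–Watson tree. By (13), a slope of law $Q$ can be marked as its root with probability $\varepsilon_0$.

By (12), the sum of the $s_1$-th powers of the relative heights of the children has mean at least

$$\varepsilon_0c_0^{s_1}\,Q\Big[v_p^{-s_1/p}\sum_{\sigma_h}x_i^{s_1}\Big].\tag{14}$$

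If $s<2\delta(q)$, Lemma 6 lets us choose $p>q$ and $s<s_1<s_2<2\delta(p)$. For some $t\in(0,1)$ we have $Z_p(f;s_2)\le Z_p(f;s_1)^tv_p(f)^{1-t}$. Since $\chi_p(s_2)=\infty$ and $v_p$ has all moments, Hölder's inequality shows that (14) tends to infinity as $h\downarrow0$.

Consequently, for some $h$ and $\lambda$, the mean number of children of relative height at least $\lambda$ exceeds $\lambda^{-s}$. Otherwise (14) would be bounded by $s_1/(s_1-s)$.

If $q<p_c$, take $p\in(q,p_c)$ and $s_1=0$. Again (14) diverges. For some $h$ and $\lambda$, the mean number of such children exceeds $1$, and hence exceeds $\lambda^{-s}$ for small $s>0$.

In both cases, discard the smaller children and all nodes that are not $\eta$-regular. For small $\eta$, the mean still exceeds $\lambda^{-s}$. □

For admissible $s$, Lemma 3(b) shows that almost surely there are record slopes arbitrarily close to time $0$ that carry infinite trees. We now return to writing $p$ for the exponent, and show that these trees withstand perturbation.

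**Lemma 11.** *Let such a tree be rooted at a record slope $R$ of $f$, and let the next record slope end at $t^*$. There is $e>0$, depending only on $p,\lambda,\eta$ and the height ratios of $R$ and its two neighbours, with the following property.*

*Let $P$ be a node, and let $g$ be continuous on $[0,T]$, where $T\ge t^*$. Suppose that the oscillation of $g-f$ is at most $ex_R$ on $[0,t^*]$, and at most $ex_A$ on every ancestor $A$ of $P$. Then no interval that is solid for $g$ contains $P$.*

*The statement remains true after a continuous nondecreasing change of time in $f$.*

**Proof.** Let $I=[t,t']$ be solid for $g$, so that $g$ lies between its endpoint values on $I$. Say that $I$ *swallows* a slope of $f$ if it contains that slope and has the opposite direction.

Normalize a node $J$ to ascend from $0$ to $1$, with skeleton times $t_i$ and levels $y_i$, $0\le i\le m$. Suppose that $|g-f|\le e_0$ on $J$, where $e_0=e_0(p,\eta)<\eta/2$ is small.

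*Claim.* If $I$ swallows a piece of $J$, then either $I$ swallows $J$, or $I$ ascends and satisfies $g(t)<-e_0$ or $g(t')>1+e_0$.

Suppose first that $I$ ascends, with $g(t)\ge-e_0$ and $g(t')\le1+e_0$. Let $[t_{i+1},t_{i+2}]$ and $[t_{j-2},t_{j-1}]$ be the first and last descending pieces in $I$. If $i>0$, then $t\in(t_{i-1},t_{i+1}]$. So in all cases $g(t)\ge y_i-e_0$, and likewise $g(t')\le y_j+e_0$. Subdivide $I$ at $t_{i+1},\dots,t_{j-1}$. Solidity and (S) give

$$|y_j-y_i|^p\ge x_{i+1}^p+\dots+x_j^p-C_{p,\eta}e_0,$$

which contradicts regularity.

Suppose next that $I$ descends and does not contain $J$. If $t'<t_m$, then $g(t')\ge\eta-e_0>g(t_0)$, so $t>t_0$. Symmetrically, $t>t_0$ implies $t'<t_m$. Thus $I$ is interior to $J$, and the preceding argument applies with directions reversed. The claim follows.

Now let $J$ be a child of $A$, and suppose that $|g-f|\le e_0$ on $A$ in the same normalization. The hypothesis ensures this, after adding a constant to $g$, if $e\le\lambda e_0$. We have $f\ge0$ on $J$ and on the descending piece preceding it. So an ascending $I$ that meets $J$ and has $g(t)<-e_0$ swallows that piece. The other end is symmetric. Thus, if $I$ swallows a piece of $J$, it swallows a piece of $A$.

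If $I\supset P$, then $I$ swallows a piece of $P$, and by induction a piece of $R$. After normalizing $R=[t_0,t_m]$, we have

$$\max_{[0,t_0]}f<1,\qquad \min_{[0,t_m]}f=0,\qquad\max_{[0,t^*]}f=1,\qquad f(t^*)<0.$$

For small $e$, the first relation prevents $I$ from swallowing $R$. If $I$ ascends, the others give $g(t)\ge-e$, then $t'<t^*$, and then $g(t')\le1+e$. This contradicts the claim.

The proof uses only weak inequalities inside the pieces, so it permits the stated time change. □

Let $s$ be admissible, and take an infinite tree for Brownian motion with $t^*<1/2$. Apply Lemma 11 to finer and finer polygonal interpolations of $B$. Their optimal partitions consist of solid intervals, so they eventually meet any given node. Passing to the limit, every node contains a cut point of $B$. Each ray of the tree therefore shrinks to a point of $K_p(B)$.

If two rays split at generation $k$, their points are separated by an outer piece of a node of that generation, which has height at least $c\lambda^k$. For each $\gamma<1/2$, Hölder continuity of $B$ shows that the map from these points back to rays is $\gamma$-Hölder. The boundary of the tree has dimension greater than $s$. Hence

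$$\dim_HK_p(B)\ge s/2\quad\text{a.s., for every admissible }s.\tag{15}$$

The argument works for any continuation of finite $p$-variation after time $1/2$. By absolute continuity, (15) also holds for the bridge.

**Lemma 12.** *Under Assumption 1, $N_n^-\ge n^{s/2-o_P(1)}$ for every admissible $s$.*

**Proof.** Assume $E\xi_1^2=1$. We construct a coupling on which the bound holds simultaneously for all perturbations with $\kappa_n\le\kappa$, for fixed $\kappa$.

Fix a small $\varepsilon>0$, and put $L=n^\varepsilon$ and $\omega=P(|\xi_1|>L)$. Take a Brownian motion $B_0$ with an infinite tree, and set $B(t)=n^{1/2-\varepsilon}B_0(t/n^{1-2\varepsilon})$. Constants below may depend on $B_0$ and its tree.

Let $\xi_i'$ have the law of $\xi_1$ given $|\xi_1|\le L$. Skorokhod's embedding by exit times of random intervals gives

$$\xi_i'-E\xi_i'=B(\tau_i)-B(\tau_{i-1}),$$

with $B$ oscillating by at most $2L$ on each $[\tau_{i-1},\tau_i]$. Independently, with probability $\omega$, replace each $\xi_i'$ by a sample from the law of $\xi_1$ given $|\xi_1|>L$. The resulting variables have the required law, and their partial sums are

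$$S(k)=(1-\omega)B(\tau_k)+\Xi(k).$$

Given $B$, the tree and the embedding, $\Xi$ has independent centered increments with variances at most

$$4E[\xi_1^2;|\xi_1|>L]\le Cn^{-\varepsilon(r-2)}.$$

Interpolate $\tau$ linearly and transfer the tree to $f=(1-\omega)B\circ\tau$. Let $k$ be the largest integer with $\lambda^k\ge n^{3\varepsilon-1/2}$. The nodes of generations at most $k$ have heights between $cn^{2\varepsilon}$ and $Cn^{1/2-\varepsilon}$. Generation $k$ has at least $cn^{s(1/2-3\varepsilon)}$ nodes.

By the central limit theorem, uniformly for $x\ge L$, the embedded walk moves by more than $2x$ in $\lceil x^2\rceil$ steps with probability bounded below. Take a union bound over starting indices and integer values of $x$ up to $n$. With probability tending to one, each of our nodes of height $x$ spans at most $Cx^2\log^2n$ steps. The same estimate applies to the initial interval in Lemma 11, which therefore lies in $[0,n]$.

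On a node of height $x$, the oscillation of $g_n-f$ is at most

$$4L+\kappa\big(1+Cx^2n^{-1/2}\log^2n\big)+\operatorname{osc}\Xi=o(x)+\operatorname{osc}\Xi .$$

By Kolmogorov's inequality, the conditional probability that $\operatorname{osc}\Xi>ex/2$ is $O(n^{-\varepsilon(r-2)}\log^2n)$. The same holds on the initial interval.

Each node of generation $k$ has $O(\log n)$ ancestors. By Markov's inequality, at least half of these nodes satisfy the hypotheses of Lemma 11, with probability tending to one. Every optimal partition has a point in the interior of each of them, and these interiors are disjoint. Since $\varepsilon$ is arbitrary, the lemma follows. □

### 4.6. Completion of the Proofs

**Proof of Theorem 2.** By Lemma 10 and (15), $\delta\le1$. Lemma 9 with $q=p$ gives the upper bound, which is trivial when $\delta(p)=1$. Lemmas 10 and 12 give the lower bound, which is trivial when $\delta(p)=0$. □

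**Proof of Theorem 1.** Statement (1a) follows from (10), (15) and Lemma 10. The same results show that $\delta(p)>0$ for $p<p_c$. By Lemma 6, $\delta(p_c)=0$ and $\delta(2+)=1$. Lemma 7 bounds $p_c$.

If $0<\beta<1-\delta(p)$, then Lemma 9 and Theorem 2 give $\delta(q)\le1-\beta$ for $q<p$ close to $p$. Together with monotonicity and $\delta\le1$, this proves left-continuity.

For (1b), Lemma 1 and absolute continuity reduce the proof to Brownian motion. Split $[0,1]$ at the global maximum and minimum, and continue towards each end by taking alternate extrema of the remaining interval. Every compact subset of $(0,1)$ is covered by finitely many of the resulting slopes.

Each of these slopes joins two local extrema, and its starting point is a running extremum after some rational time. By the compensation formula and the rule in the proof of Lemma 3, each has, after normalization, any prescribed $Q$-almost sure property.

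Choose $q\in(p_c,p)$. Since $\chi_q(0)<\infty$, each such slope has a largest $q$-irreducible skeleton, and its pieces are $q$-solid by Lemma 2(b,d). If $u$ is interior to one of these pieces $[t,t']$, then

$$v_p(B;[t,u])+v_p(B;[u,t'])\le v_q(B;[t,u])^{p/q}+v_q(B;[u,t'])^{p/q}<|B(t')-B(t)|^p.$$

By Lemma 1, $u\notin K_p(B)$. Thus each slope contains only finitely many cut points. □

**Proof of Theorem 3.** Since $\chi_p(0)<\infty$, a slope of law $Q$ has a largest irreducible skeleton. By Lemma 2, it attains $v_p$ and is the only irreducible skeleton with solid pieces. Apply (4) to the indicator that the pattern is irreducible and all pieces are solid. This gives the law $\theta_p^m\Lambda(dy)$, with $\theta_p$ as in Lemma 4. Its total mass is $1$, which characterizes $\theta_p$ by monotonicity. This proves (3a).

A global extremum is always a cut point, since adding it to a partition cannot decrease the sum. Working backwards from $\tau$, we see that $v_p(B;[0,\tau])$ is the sum of the variations of the record slopes. Lemma 3(b) and the Laplace functional of a Poisson process give

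$$Ee^{-zv_p(B;[0,\tau])}=\phi(z)\exp\Big\{-\int_0^1\big(1-\phi(zx^p)\big)\frac{dx}x\Big\},$$

which is (3b). □
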